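\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dimFS}{\dim_{\mathrm{FS}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\res}{{\upharpoonright}}

\title{The Theorems of Schnorr--Stimm and Agafonov for Nondegenerate Smooth Automata: A Characterization by Lyapunov Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal sequence reproduces the stationary distribution of every finite irreducible Markov chain that it drives (Schnorr and Stimm), and it stays normal under finite-state selection (Agafonov). We determine when these theorems extend to automata whose states form a compact subset of positive volume in a manifold and whose transitions are $C^\infty$ maps. We assume a unique stationary distribution and a nondegeneracy condition: no transition is deterministic, and either the chain has bounded transition densities and a log-integrable Jacobian, or the derivatives are invertible and preserve no nontrivial field of subspaces. The second alternative allows binary input.

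Under these assumptions, we show that if the chain has a positive Lyapunov exponent, then some normal sequence produces wrong state frequencies from some initial state. Under the first alternative, this happens from every initial state. We deduce an exact criterion. All normal sequences give the correct frequencies of labeled paths, from all initial states, if and only if the maximum over states of the derivative does not grow exponentially along a random input. The same condition is equivalent to Agafonov's theorem for selectors that see a bounded part of the run, and to a stability property in terms of finite-state dimension.
\end{abstract}

\section{Introduction}

A binary sequence is \emph{normal} if all words of equal length occur in it with equal limiting frequency. This weak form of randomness is all that a device with finite memory can ask for. Agafonov~\cite{Agafonov} proved that a finite automaton can only select normal subsequences from a normal sequence. Schnorr and Stimm~\cite{SS} proved that a finite irreducible Markov chain which uses a normal sequence in place of coin tosses visits its states with the stationary frequencies. Bienvenu, Gimbert and Pulari~\cite{BGP} recently made the second statement quantitative. They showed that $1-\dimFS(X)$, where $\dimFS$ is the finite-state dimension of Dai, Lathrop, Lutz and Mayordomo~\cite{DLLM}, is the supremum of the conditional Kullback--Leibler divergences between the observed and the intended behavior of finite chains driven by~$X$.

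Which property of a finite memory makes these theorems true? The question has been studied one model at a time. There are positive results for probabilistic automata~\cite{BGP2,BCG} and for predictors with quantum memory or counters~\cite{CFBM}, and negative results for one-counter selectors~\cite{MR} and pushdown compressors~\cite{CP}. The same question arises in Monte Carlo simulation, where normal sequences over the alphabet $[0,1]$ are called completely uniformly distributed. Chentsov~\cite{Chentsov} treated finite chains. Chen, Dick and Owen~\cite{CDO} gave sufficient conditions on continuous state spaces, based on coupling or contraction.

In this paper we give a necessary and sufficient condition for \emph{smooth automata}. The states of such an automaton form a compact subset $Q$ of a manifold, and each input word $w$ acts by a $C^\infty$ map $f_w$. The alphabet may be finite or continuous. A random input $X$ turns the automaton into a Markov chain, which we assume to have a unique stationary distribution $\pi$. Two growth rates are attached to it:
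\[
\chi=\lim_{n\to\infty}\frac1n\log\|Df_{X\res n}(x)\|\quad\text{for $\pi$-almost every }x,
\qquad
\Lambda=\lim_{n\to\infty}\frac1n\log\max_{x\in Q}\|Df_{X\res n}(x)\|.
\]
Our results concern \emph{nondegenerate} automata (Definition~\ref{def:nondeg}). This means that no transition is deterministic, and that either the chain has bounded transition densities and a log-integrable Jacobian, or the derivatives are invertible and preserve no nontrivial field of subspaces.

The first main result, Theorem~\ref{thm:chaos}, says that for a nondegenerate smooth automaton with $\chi>0$ there are always a normal sequence and an initial state for which the state frequencies do not converge to $\pi$. In the case of bounded densities, the initial state can be prescribed. The dimension is arbitrary and no hyperbolicity is assumed.

The second main result, Theorem~\ref{thm:main}, is the characterization. For a nondegenerate smooth automaton, with all initial states allowed,
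\[
\text{Schnorr--Stimm for labeled paths}
\iff \text{Agafonov}
\iff \Lambda\le0 .
\]
Here a selector may look at a bounded part of the recent run. These conditions are also equivalent to a robust form of the divergence bound of~\cite{BGP}: for binary input, sequences of finite-state dimension close to $1$ produce only small divergence. We show by examples that nondegeneracy cannot be omitted, that $\Lambda$ cannot be replaced by $\chi$, and that labeled paths cannot be replaced by single states.

The sufficiency of $\Lambda\le0$ is a form of the invariance principle of Ledrappier~\cite{Ledrappier}, Crauel~\cite{Crauel93}, and Avila and Viana~\cite{AV}. The new part is necessity. For diffeomorphisms with no common invariant measure, exceptional runs can be obtained by reversing time (see~\cite{Crauel90}), but this gives nothing when, for instance, all the maps preserve volume. Nor is it enough to know that there are exponentially many different runs, since they might all have the same statistics, as in the systems of Hahn and Katznelson~\cite{HK}.

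Our proof hides the initial state and biases each letter according to the current state. The bias is centered so that the input, seen by itself, is exactly random. If the state frequencies are nevertheless correct, then the state must be almost predictable from the past input, and we show that this is incompatible with $\chi>0$. The construction is related to Kamae's use of positive entropy to destroy normality~\cite{Kamae} and to posterior matching in feedback communication~\cite{SF}. The last step combines Yomdin's reparametrization method~\cite{Yomdin}, in the spirit of Burguet's work on physical measures~\cite{Burguet}, with an argument of Furstenberg and Kifer~\cite{FK}.

\section{Preliminaries}

An \emph{alphabet} is a compact metric space $A$ with a Borel probability measure $\lambda$. The binary alphabet is $\{0,1\}$ with the uniform measure. For $X=a_0a_1a_2\ldots\in A^\infty$ we write $X\res n=a_0\ldots a_{n-1}$. Convergence of measures is weak convergence, and logarithms are in base $2$.

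We write $H$ for entropy and $I$ for mutual information. If $U$ is a random word of length $k$ and $V$ is another random variable, we put
\[
\KL(U\mid V)=\KL\bigl(\mathrm{law}(V,U)\,\big\|\,\mathrm{law}(V)\otimes\lambda^k\bigr),
\qquad \KL(U)=\KL\bigl(\mathrm{law}(U)\,\|\,\lambda^k\bigr).
\]
Then $\KL(U\mid V)=\KL(U)+I(U;V)$, so further conditioning can only increase this quantity. We use the chain rule, the inequalities of Pinsker and Fano, the joint lower semicontinuity of $\KL$, and the variational inequality
\begin{equation}\label{eq:DV}
\int\log Y\,d\mu\le\KL(\mu\|\mu')+\log\int Y\,d\mu'
\end{equation}
for bounded measurable $Y\ge0$; see~\cite{CT,DE}. We also use that an inequality $\mu_n\le\omega$, with $\omega$ a fixed finite measure, passes to weak limits.

\subsection{Normality and Finite-State Dimension}

\begin{definition}[Normal sequence]
A sequence $X\in A^\infty$ is \emph{normal} if, for every $k$, the empirical distribution of the words $a_t\ldots a_{t+k-1}$, $0\le t<n$, converges to $\lambda^k$. The \emph{deficiency} $\Delta(X)$ is the supremum of $\frac1k\KL(\nu\|\lambda^k)$ over all $k\ge 1$ and all limit points $\nu$ of these empirical distributions.
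\end{definition}

Thus $X$ is normal exactly when $\Delta(X)=0$, and $\lambda^\infty$-almost every sequence is normal. For the binary alphabet, the block-entropy characterization of finite-state dimension~\cite{BHV,KS} states that
\[
\Delta(X)=1-\dimFS(X).
\]

\subsection{Smooth Automata and Markov Chains}

Let $N$ be a smooth Riemannian manifold without boundary, of dimension $d\ge1$, with volume measure $\vol$.

\begin{definition}[Smooth automaton]
A \emph{smooth automaton} $M$ consists of a compact set $Q\subseteq N$ of positive volume and of $C^\infty$ maps $f_a:N\to N$, $a\in A$, with $f_a(Q)\subseteq Q$. We require $f_a(x)$ and all its derivatives in $x$ to be continuous in $(x,a)$. The \emph{run} on $X$ from $x_0\in Q$ is defined by $x_{t+1}=f_{a_t}(x_t)$. For $w=a_0\ldots a_{n-1}$ we put $f_w=f_{a_{n-1}}\circ\dots\circ f_{a_0}$.
\end{definition}

The induced Markov chain on $Q$ has transition probabilities $P(x,B)=\lambda\{a:f_a(x)\in B\}$. We call $M$ \emph{irreducible} if $P$ has exactly one stationary distribution $\pi$. For finite chains this agrees with the terminology of~\cite{BGP}.

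One step of the automaton is described by the continuous map
\[
T(x,a_0a_1a_2\ldots)=(f_{a_0}(x),a_1a_2\ldots)
\]
of $Q\times A^\infty$. If $M$ is irreducible, then $\pi_M=\pi\otimes\lambda^\infty$ is $T$-invariant and ergodic~\cite[Chapter~I]{Kifer}.

\begin{definition}[Limiting distributions]
Let $\W_M(X)$ be the set of all limit points, for all $x\in Q$, of the empirical distributions of $T^t(x,X)$, $0\le t<n$. For irreducible $M$, we say that $X$ \emph{simulates} $M$ if $\W_M(X)=\{\pi_M\}$. The \emph{divergence} of a probability measure $\mu$ on $Q\times A^\infty$ is
\[
\D(\mu)=\sup_{k\ge1}\frac1k\KL(a_0\ldots a_{k-1}\mid x_0),\qquad\text{where }(x_0,a_0a_1\ldots)\text{ has law }\mu .
\]
\end{definition}

In other words, $X$ simulates $M$ if, from every initial state and for every $k$, the labeled paths $(x_t,a_t,\ldots,a_{t+k-1})$ have limiting distribution $\pi\otimes\lambda^k$. The term $k=1$ of $\D(\mu)$ is the conditional divergence used in~\cite{BGP}.

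A \emph{joining} is a $T$-invariant probability measure whose marginal on $A^\infty$ is $\lambda^\infty$. Limits of time averages under $T$ are invariant, so $\W_M(X)$ consists of joinings when $X$ is normal. The following lemma goes in the other direction.

\begin{lemma}\label{lem:joining}
Let $\nu$ be a joining with marginal $\nu_Q$ on $Q$, and let $\varphi$ be a bounded Borel function on $Q\times A^\infty$. Suppose that $\frac1n\sum_{t<n}\varphi(T^t(x,X))$ converges to a constant $c$ for $\nu_Q$-almost every $x$ and every normal $X$. Then $\int\varphi\,d\nu=c$. In particular, an irreducible $M$ is simulated by every normal sequence if and only if $\pi_M$ is the only joining.
\end{lemma}

\begin{proof}
The averages have integral $\int\varphi\,d\nu$ by invariance. They converge to $c$ almost everywhere, because $X$ is $\nu$-almost surely normal. Bounded convergence gives the first claim, and applying it to continuous $\varphi$ gives the second.
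\end{proof}

\subsection{Lyapunov Exponents and Nondegeneracy}

Let $M$ be irreducible. By Kingman's subadditive ergodic theorem (see~\cite{Viana}), there are constants $-\infty\le\chi\le\Lambda<\infty$ such that
\[
\frac1n\log\|Df_{X\res n}(x)\|\to\chi\quad\pi_M\text{-a.e.},
\qquad
\frac1n\log\max_{x\in Q}\|Df_{X\res n}(x)\|\to\Lambda\quad\lambda^\infty\text{-a.e.}
\]
An \emph{invariant field} is a measurable family of subspaces $E(x)\subseteq T_xN$ with $Df_a(x)E(x)=E(f_a(x))$ for $\pi\otimes\lambda$-almost every $(x,a)$. By ergodicity its dimension is almost everywhere constant.

\begin{definition}[Nondegenerate automaton]\label{def:nondeg}
An irreducible smooth automaton is \emph{nondegenerate} if no $P(x,\cdot)$, $x\in Q$, is a point mass and one of the following conditions holds.
\begin{itemize}
\item[(N1)] There are $k_0$ and $C_0$ with $P^{k_0}(x,\cdot)\le C_0\,\vol$ for all $x\in Q$, and $\log|\det Df_a(x)|$ is integrable on $Q\times A$ with respect to $\vol\otimes\lambda$.
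\item[(N2)] The derivative $Df_a(x)$ is invertible for all $(x,a)\in Q\times A$, and every invariant field has dimension $0$ or $d$.
\end{itemize}
\end{definition}

For the binary alphabet, the condition on point masses says that each state has two distinct successors. In dimension one, (N2) only asks that the derivatives do not vanish. Condition (N1) allows critical points and invariant fields. It holds, for example, for $f_a(x)=F(x)+a$ on the torus $Q=A=\R^d/\mathbb Z^d$, when $F$ is any real-analytic map whose Jacobian is not identically zero and $\lambda$ has a density bounded above and away from zero.

\section{Positive Exponents and the Schnorr--Stimm Theorem}

This section proves that a positive exponent makes the conclusion of Schnorr and Stimm fail, already for the frequencies of single states.

\begin{theorem}\label{thm:chaos}
Let $M$ be a nondegenerate irreducible smooth automaton with $\chi>0$. Then there are a state $x_0\in Q$ and a normal sequence $X$ such that the empirical distribution of the states in the run on $X$ from $x_0$ does not converge to $\pi$. If \textup{(N1)} holds, then such a sequence exists for every $x_0\in Q$.
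\end{theorem}

We need two lemmas. The first says that the states with a common itinerary have small total expansion. It is a version of Yomdin's estimate~\cite{Yomdin}. Only curves are needed, and in that case the proof is short.

\begin{lemma}\label{lem:yomdin}
For every smooth automaton and every $\varepsilon>0$ there are $m\ge1$, $\eta>0$ and $C_1$ with the following property. Let $n=km$, let $w\in A^n$, and let $R_0,\ldots,R_k\subseteq Q$ be Borel sets of diameter at most $\eta$. Then the set $R=\{x\in Q: f_{w\res jm}(x)\in R_j\text{ for }0\le j\le k\}$ satisfies
\[
\int_R\|Df_w(x)\|\,d\vol(x)\le C_12^{\varepsilon n}.
\]
\end{lemma}

\begin{proof}
Fix $r\ge2$. Below, $c_r,c_r',c_r''$ depend only on $r$ and $d$. Let $\mathbb B$ be the closed unit ball of $\R^d$. Call a curve in $\R^d$ \emph{controlled} on an interval if, after that interval is affinely reparametrized by $[0,1]$, its derivatives of orders $1,\ldots,r$ have norm at most $1$.

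We claim that if $\gamma:[0,1]\to\R^d$ satisfies $|\gamma^{(r)}|\le K$ with $K\ge1$, then $\gamma^{-1}(\mathbb B)$ is covered by at most $c_rK^{1/r}$ intervals on which $\gamma$ is controlled. To see this, cut $[0,1]$ into $\lceil K^{1/r}\rceil$ equal intervals. On each of them, after reparametrization, $|\gamma^{(r)}|\le1$, so $\gamma$ is within distance $1$ of a polynomial curve $p$ of degree less than $r$. The set $\{|p|^2\le4\}$ contains $\gamma^{-1}(\mathbb B)$ and consists of at most $2r$ intervals. On each of these, after another reparametrization, $|\gamma|\le3$ and $|\gamma^{(r)}|\le1$. Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ then bound all intermediate derivatives in terms of $r$ and $d$. A last subdivision into boundedly many equal intervals proves the claim.

Let $L\ge1$ bound $\|Df_a(x)\|$ on $Q\times A$, and fix $m$. We may assume $R\ne\emptyset$. Choose $p_j\in R_j$, identify $T_{p_j}N$ isometrically with $\R^d$, and put $\kappa_j(y)=\exp_{p_j}(\eta y)$. Then $R_j\subseteq\kappa_j(\mathbb B)$. Write $w=w_0\ldots w_{k-1}$ with $w_j\in A^m$, and let
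\[
g_j=\kappa_{j+1}^{-1}\circ f_{w_j}\circ\kappa_j .
\]
If $\eta$ is small in terms of $M$, $m$ and $r$, then $g_j$ is defined on $2\mathbb B$ and its derivatives of orders $1,\ldots,r$ are bounded there by $2L^m$. Indeed, by compactness its first derivative is at most $L^m+o(1)$ as $\eta\to0$, and its $i$th derivative is $O(\eta^{i-1})$, uniformly in all choices. A controlled curve $\gamma$ that meets $\mathbb B$ stays in $2\mathbb B$, and the chain rule gives $|(g_j\circ\gamma)^{(r)}|\le c_r'L^m$.

Now let $\gamma$ be a unit segment and let $J$ be the set of parameters $s$ with $\kappa_0(\gamma(s))\in R$. Apply the claim after each of $g_0,\ldots,g_{k-1}$, always discarding the intervals that miss $J$. This covers $J$ by at most $(c_r''L^{m/r})^k$ intervals on which $G\circ\gamma$ is controlled, where $G=g_{k-1}\circ\dots\circ g_0$. Controlled curves have length at most $1$, so
\[
\int_J|(G\circ\gamma)'(s)|\,ds\le(c_r''L^{m/r})^k .
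\]
Choose first $r$ and then $m$ so that $c_r''L^{m/r}\le2^{\varepsilon m}$. At points $\kappa_0(y)\in R$, the norm $\|Df_w\|$ is at most a constant times $\sum_i|\partial_iG(y)|$. Integrating the last display over the segments parallel to each coordinate axis proves the lemma.
\end{proof}

The second lemma says that a small bias in the input cannot lower the exponent. Let $M$ be nondegenerate. If (N1) holds, put $\sigma=\pi$. Otherwise let $\sigma$ be the normalized volume on $Q$; we refer to this as case (N2). In both cases $\sigma$ has a bounded density with respect to $\vol$.

A \emph{biased run} is a random run in which $x_0$ has law $\sigma$ and, given $x_0,a_0,\ldots,a_{t-1}$, the letter $a_t$ has a density $\rho_t\le2$ with respect to $\lambda$. In case (N1), the law of $x_t$ is at most $2^t\pi$, and it is also at most $2^{k_0}C_0\,\vol$. Hence
\begin{equation}\label{eq:dom}
\mathrm{law}(x_t)\le\omega\quad\text{for all }t,
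\end{equation}
where $\omega$ is the restriction of $2^{k_0}C_0\,\vol$ to $\{x\in Q: d\pi/d\vol>0\}$. The measure $\omega$ is finite and equivalent to $\pi$.

\begin{lemma}\label{lem:stable}
Let $M$ be nondegenerate. If a biased run satisfies $\frac1n\sum_{t<n}\E\|\rho_t-1\|_{L^1(\lambda)}\to0$, then
\[
\liminf_{n\to\infty}\frac1n\E\log\|Df_{X\res n}(x_0)\|\ge\chi .
\]
\end{lemma}

\begin{proof}
We adapt the method of~\cite{FK}. The function
\[
\Gamma(x,a)=\log^+\|Df_a(x)\|+\log^+\|Df_a(x)^{-1}\|
\]
is bounded in case (N2). In case (N1) it is $\omega\otimes\lambda$-integrable, since $\|B^{-1}\|\le\|B\|^{d-1}/|\det B|$ for an invertible $d\times d$ matrix $B$. In particular $\chi$ is finite.

We first treat case (N1). Call an invariant field \emph{slow} if the almost sure growth rate of the derivative restricted to it is less than $\chi$. The zero field is slow. Let $E$ be a slow field of maximal dimension, and note that $e=d-\dim E\ge1$. Identify $E(x)^\perp$ with $\R^e$ by a measurable choice of orthonormal bases. Let $B(x,a)$ be the restriction of $Df_a(x)$ to $E(x)^\perp$, followed by orthogonal projection onto $E(f_a(x))^\perp$. On the $\pi\otimes\lambda$-null set where invariance of $E$ or invertibility of $Df_a(x)$ fails, let $B$ be the identity. For a unit vector $v$, put
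\[
\psi(x,v,a)=\log|B(x,a)v|,\qquad\text{so that }|\psi|\le\Gamma .
\]
Fix a unit vector $v_0$ and let $v_{t+1}=B(x_t,a_t)v_t/|B(x_t,a_t)v_t|$. The products of the matrices $B$ are the maps induced by the derivative on the quotients by $E$. By~\eqref{eq:dom} the biased run avoids the exceptional null set, so almost surely
\begin{equation}\label{eq:lower}
\log\|Df_{X\res n}(x_0)\|\ge\sum_{t<n}\psi(x_t,v_t,a_t).
\end{equation}

Let $\theta_n$ be the average of the laws of $(x_t,v_t)$, $t<n$. Pass to a subsequence that realizes the lower limit in the statement and along which $\theta_n\to\theta$. Then $\int\Phi\,d\theta_n\to\int\Phi\,d\theta$ whenever $\Phi(x,v)$ is measurable in $x$, continuous in $v$, and $\sup_v|\Phi(x,v)|$ is $\omega$-integrable. Indeed, such a $\Phi$ is a limit of continuous functions in the norm $\int\sup_v|\cdot|\,d\omega$, and the marginals of $\theta_n$ and $\theta$ on $Q$ are at most $\omega$.

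Since $|\rho_t-1|\le1$, for every $K$ we have
\[
\Bigl|\E\,\psi(x_t,v_t,a_t)-\E\int\psi(x_t,v_t,a)\,d\lambda(a)\Bigr|
\le K\,\E\|\rho_t-1\|_{L^1(\lambda)}+\int_{\{\Gamma>K\}}\Gamma\,d\omega\,d\lambda .
\]
Average over $t<n$, let $n\to\infty$ and then $K\to\infty$. By~\eqref{eq:lower}, the lower limit in the statement is at least $\int\psi\,d\theta\,d\lambda$. The same comparison, for a continuous function of $(x_{t+1},v_{t+1})$ in place of $\psi$, shows that $\theta$ is stationary for the chain $(x_t,v_t)$ driven by independent letters of law $\lambda$.

It remains to show that $\int\psi\,d\theta\,d\lambda\ge\chi$. Otherwise some ergodic stationary component $\theta'$ of $\theta$ has $\alpha=\int\psi\,d\theta'\,d\lambda<\chi$. The marginal of $\theta'$ on $Q$ is stationary, so it equals $\pi$. Write $B_n(x,X)$ for the product of the first $n$ matrices $B$ along the run on $X$ from $x$, and let
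\[
F(x)=\Bigl\{v\in\R^e:\ \limsup_{n\to\infty}\tfrac1n\log|B_n(x,X)v|\le\alpha\text{ for $\lambda^\infty$-almost every }X\Bigr\}.
\]
This is a measurable family of subspaces. By Birkhoff's theorem $v\in F(x)$ for $\theta'$-almost every $(x,v)$, so $F(x)\ne0$ for $\pi$-almost every $x$. Fubini's theorem, applied to a basis of $F(x)$, gives $B(x,a)F(x)\subseteq F(f_a(x))$ almost everywhere. Equality holds because $B$ is invertible and $\pi$ is stationary. Hence $E\oplus F$ is an invariant field.

On $E\oplus F$ the derivative is block triangular, and both diagonal blocks have growth rate less than $\chi$. For a stationary ergodic sequence of invertible block triangular matrices such that $\log^+$ of the norms of the matrices and of their inverses is integrable, the growth rate is the larger of the rates of the two diagonal blocks~\cite[Lemma~3.6]{FK}. So $E\oplus F$ is slow, which contradicts the choice of $E$.

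In case (N2), take $E=0$, let $v_0$ be a measurable choice of unit vector at $x_0$, and run the same argument on the unit tangent bundle over $Q$. The functions integrated against $\theta_n$ are now continuous and $\Gamma$ is bounded, so~\eqref{eq:dom} is not needed. The field $F$ would be nonzero and slow, hence of dimension strictly between $0$ and $d$, which (N2) excludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Call a state \emph{good} if every normal sequence, read from that state, gives state frequencies converging to $\pi$. Suppose that the theorem fails. Then all states are good in case (N2), and some state $q$ is good in case (N1). We show that $\chi\le\varepsilon$ for every $\varepsilon>0$.

In case (N1), $\pi$-almost every state is good. To see this, let $U=\{f_w(q):w\in A^*\}$, which is a countable union of compact sets. Its elements are good, because adding a prefix preserves normality. For $t\ge k_0$ the measure $P^t(q,\cdot)$ is at most $C_0\,\vol|_U$. The Ces\`aro averages of these measures converge to the unique stationary distribution, so $\pi\le C_0\,\vol|_U$ and $\pi(U)=1$.

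\medskip
\textit{(A biased run with random input.)}
Fix $\varepsilon>0$ and take $m,\eta,C_1$ from Lemma~\ref{lem:yomdin}. The measures $P(x,\cdot)$ form a compact family containing no point mass. So there is $c>0$ such that $P(x,R)\le1-c$ for every $x\in Q$ and every Borel set $R$ of diameter at most $c$. Partition $Q$ into Borel cells numbered $1,\ldots,K$, of diameter at most $\min(\eta,c)$, whose boundaries in $Q$ are $\pi$-null. Let $\ell(x)$ be the number of the cell containing $x$, and put
\[
g(x)=2^{-\ell(x)-1},\qquad Pg(x)=\int g(f_a(x))\,d\lambda(a),\qquad \xi_x(a)=g(f_a(x))-Pg(x).
\]
Each $\xi_x$ has mean zero and $|\xi_x|\le\frac14$.

Draw $x_0$ from $\sigma$. Once the joint law of $x_0,a_0,\ldots,a_{t-1}$ is defined, let $\bar\xi_t$ be the conditional expectation of the function $\xi_{x_t}$ given only $a_0,\ldots,a_{t-1}$. Given $x_0,a_0,\ldots,a_{t-1}$, draw $a_t$ with density
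\[
\rho_t=1+\xi_{x_t}-\bar\xi_t .
\]
This defines a biased run. Given only $a_0,\ldots,a_{t-1}$, the density of $a_t$ is $1$. Therefore \emph{the input $X$ has law exactly $\lambda^\infty$.}

\medskip
\textit{(The bias must vanish.)}
Let $\beta_t=\E\|\rho_t-1\|_{L^2(\lambda)}^2$. By the orthogonality property of conditional expectation,
\begin{equation}\label{eq:gain}
\E\,g(x_{t+1})-\E\,Pg(x_t)=\E\int\xi_{x_t}\rho_t\,d\lambda
=\E\,\langle\xi_{x_t},\xi_{x_t}-\bar\xi_t\rangle_{L^2(\lambda)}=\beta_t .
\end{equation}
Every limit point of the averages of the laws of $T^t(x_0,X)$, $t<n$, is a joining. Its marginal on $Q$ is concentrated on good states; in case (N1) this follows from~\eqref{eq:dom}. By Lemma~\ref{lem:joining} that marginal is $\pi$. Thus the averages of the laws of $x_t$ converge to $\pi$.

The function $g$ is continuous $\pi$-almost everywhere. So is $Pg$, by dominated convergence, since for $\pi$-almost every $x$ the measure $P(x,\cdot)$ gives no mass to the boundaries of the cells. Averaging~\eqref{eq:gain} therefore gives
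\begin{equation}\label{eq:vanish}
\frac1n\sum_{t<n}\beta_t\longrightarrow\int(g-Pg)\,d\pi=0 .
\end{equation}
By the Cauchy--Schwarz inequality, the run satisfies the hypothesis of Lemma~\ref{lem:stable}. Moreover, the chain rule and $\ln\rho\le\rho-1$ give
\begin{equation}\label{eq:smallKL}
\KL\bigl(\mathrm{law}(x_0,X\res n)\,\big\|\,\sigma\otimes\lambda^n\bigr)
=\sum_{t<n}\E\int\rho_t\log\rho_t\,d\lambda\le\frac1{\ln2}\sum_{t<n}\beta_t=o(n).
\end{equation}

\medskip
\textit{(The itinerary is predictable.)}
For $x,x'\in Q$, consider $Z(a)=g(f_a(x))-g(f_a(x'))$ as a random variable on $(A,\lambda)$. A nonzero difference $2^{-i}-2^{-j}$ determines $i$ and $j$. So each nonzero value of $Z$ determines the cell of $f_a(x)$, and has probability at most $1-c$. If $Z'$ is an independent copy of $Z$, it follows that $\Pr(Z\ne Z')\ge c\Pr(Z\ne0)$. Distinct values of $Z$ differ by at least $2^{-K-1}$, and hence
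\begin{equation}\label{eq:separate}
\|\xi_x-\xi_{x'}\|_{L^2(\lambda)}^2=\tfrac12\E(Z-Z')^2\ge c'\,\lambda\{a:\ell(f_a(x))\ne\ell(f_a(x'))\},
\qquad c'=c\,2^{-2K-3}.
\end{equation}

Draw $x_t'$ from the conditional law of $x_t$ given $X\res t$, conditionally independently of $(x_0,a_t)$. Then $\E\|\xi_{x_t}-\xi_{x_t'}\|^2_{L^2(\lambda)}=2\beta_t$. By~\eqref{eq:separate} and $\rho_t\le2$,
\[
\Pr\bigl(\ell(x_{t+1})\ne\ell(f_{a_t}(x_t'))\bigr)\le4\beta_t/c' .
\]
Given $X\res(t+1)$, the variable $x_t'$ is independent of $x_{t+1}$, so adding it to the conditioning does not change $H(\ell(x_{t+1})\mid X\res(t+1))$. By Fano's inequality and~\eqref{eq:vanish}, the Ces\`aro averages of these entropies tend to zero. Consequently
\begin{equation}\label{eq:smallH}
H\bigl(\ell(x_0),\ldots,\ell(x_n)\mid X\res n\bigr)=o(n).
\end{equation}

\medskip
\textit{(The derivative grows slowly.)}
Let $n$ be a multiple of $m$. For $x\in Q$ and $w\in A^n$, let $\iota(x,w)$ be the list of cells visited at times $0,m,\ldots,n$ by the run on $w$ from $x$. Let $p(\cdot\mid w)$ be the conditional law of $\iota(x_0,X\res n)$ given $X\res n=w$ in the biased run, and put
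\[
Y(x,w)=\|Df_w(x)\|\;p(\iota(x,w)\mid w).
\]
For fixed $w$, split $Q$ according to the value of $\iota$ and apply Lemma~\ref{lem:yomdin} to each piece. Since $\sigma$ has bounded density and $p(\cdot\mid w)$ sums to $1$, we obtain $\int Y\,d\sigma\,d\lambda^n=O(2^{\varepsilon n})$. Now~\eqref{eq:DV} and~\eqref{eq:smallKL} give
\[
\E\log\|Df_{X\res n}(x_0)\|-H\bigl(\iota(x_0,X\res n)\mid X\res n\bigr)=\E\log Y(x_0,X\res n)\le\varepsilon n+o(n).
\]
The entropy term is $o(n)$ by~\eqref{eq:smallH}, and the first term is at least $\chi n-o(n)$ by Lemma~\ref{lem:stable}. Hence $\chi\le\varepsilon$. As $\varepsilon$ was arbitrary, this contradicts $\chi>0$.
\end{proof}

\section{Agafonov's Theorem and the Characterization}

We now turn Theorem~\ref{thm:chaos} into an equivalence. A finite automaton can always be enlarged to remember its last few steps. For a fixed smooth automaton we give this bounded memory to the selector.

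\begin{definition}[Selector]
Let $M$ be irreducible. A \emph{selector of memory} $k\ge0$ is a Borel set $S\subseteq Q\times A^k$ which has positive measure and null boundary with respect to $\pi\otimes\lambda^k$. Along a run, it selects the letter $a_{t+k}$ whenever $(x_t,a_t,\ldots,a_{t+k-1})\in S$.
\end{definition}

We first extend the divergence bound of~\cite{BGP} by a term that measures expansion. The proof uses the covering argument behind Ruelle's inequality~\cite{Ruelle}; compare~\cite{Crauel93,AV}. For a word $w$, put $L(w)=\max\{1,\max_{x\in Q}\|Df_w(x)\|\}$.

\begin{lemma}\label{lem:upper}
For every smooth automaton $M$, every $X\in A^\infty$, every $\mu\in\W_M(X)$ and every $m\ge1$,
\[
\D(\mu)\le\Delta(X)+\frac dm\int\log L(a_0\ldots a_{m-1})\,d\mu .
\]
\end{lemma}

\begin{proof}
Under $\mu$, the run $(x_t,a_t)$ is a stationary process, and $\KL(a_0\ldots a_{n-1})\le n\Delta(X)$ for all $n$. Fix $n$ and put $w_j=a_{jn}\ldots a_{(j+1)n-1}$. For $r>0$, fix a maximal $r$-separated subset of $Q$, and let $y_j$ be its point nearest to $x_{jn}$, with ties broken in a fixed order.

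If $r$ is small in terms of $n$, then $\|Df_w\|\le2L(w)$ on the $r$-neighborhood of $Q$ for every $w\in A^n$. So $y_1$ lies within distance $(2L(w_0)+1)r$ of $f_{w_0}(y_0)$. By comparison of volumes this leaves at most $C\,L(w_0)^d$ possibilities, where $C$ does not depend on $n$ or $r$. Thus
\[
h:=H(y_1\mid y_0,w_0)\le\log C+d\,\E\log L(w_0).
\]

Let $u_j=H(y_0,\ldots,y_j\mid w_0,\ldots,w_{j-1})$ and $I_j=I(w_j;y_0,\ldots,y_j\mid w_0,\ldots,w_{j-1})$. The chain rule gives $u_{j+1}\le u_j-I_j+h$, and so $\sum_{j<J}I_j\le H(y_0)+Jh$. By stationarity,
\begin{align*}
J\,\KL(w_0\mid y_0)&\le\sum_{j<J}\KL(w_j\mid y_0,\ldots,y_j,w_0,\ldots,w_{j-1})\\
&=\KL(w_0\ldots w_{J-1})+\sum_{j<J}I_j\le Jn\Delta(X)+H(y_0)+Jh .
\end{align*}
Divide by $J$, let $J\to\infty$, and then let $r\to0$. By lower semicontinuity,
\[
D_n:=\KL(a_0\ldots a_{n-1}\mid x_0)\le n\Delta(X)+\log C+d\,\E\log L(a_0\ldots a_{n-1}).
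\]
The sequence $D_n$ is superadditive, because $x_n$ is a function of $x_0,a_0,\ldots,a_{n-1}$. The sequence $\E\log L(a_0\ldots a_{n-1})$ is subadditive. Dividing by $n$ and letting $n\to\infty$ through multiples of $km$ gives the stated bound for $D_k/k$, for every $k$.
\end{proof}

\begin{theorem}\label{thm:main}
For a nondegenerate irreducible smooth automaton $M$, the following are equivalent.
\begin{itemize}
\item[(a)] Every normal sequence simulates $M$.
\item[(b)] From every initial state, every selector selects an infinite normal subsequence from every normal sequence.
\item[(c)] For every $\varepsilon>0$ there is $\delta>0$ such that $\Delta(X)\le\delta$ implies $\D(\mu)\le\varepsilon$ for all $\mu\in\W_M(X)$. For the binary alphabet, the hypothesis reads $\dimFS(X)\ge1-\delta$.
\item[(d)] $\Lambda\le0$.
\end{itemize}
Nondegeneracy is used only to deduce \textup{(d)} from \textup{(a)}.
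\end{theorem}

\begin{proof}
\textit{(d) implies (c).}
By the definition of $\Lambda$ and bounded convergence, $\frac1m\int\log L\,d\lambda^m\to\max(\Lambda,0)=0$. Choose $m$ with $\frac dm\int\log L\,d\lambda^m\le\varepsilon/2$. If $\Delta(X)\le\delta$ and $\mu\in\W_M(X)$, then by Pinsker's inequality the law of $a_0\ldots a_{m-1}$ under $\mu$ is within $\sqrt{2m\delta}$ of $\lambda^m$ in total variation. Since $\log L$ is bounded on $A^m$, Lemma~\ref{lem:upper} gives $\D(\mu)\le\varepsilon$ for small $\delta$.

\medskip
\textit{(c) implies (a).}
If $X$ is normal and $\mu\in\W_M(X)$, then $\D(\mu)=0$. So $\mu=\mu_Q\otimes\lambda^\infty$, where $\mu_Q$ is the marginal on $Q$. Invariance of $\mu$ makes $\mu_Q$ stationary, and hence $\mu=\pi_M$.

\medskip
\textit{(a) implies (d).}
Theorem~\ref{thm:chaos} gives $\chi\le0$, and Lemma~\ref{lem:joining} shows that $\pi_M$ is the only joining. We pass from $\chi$ to $\Lambda$ by a standard argument (compare~\cite{Cao}). Choose a normal $X$ along which the limit defining $\Lambda$ holds, and let $z_n\in Q$ maximize $\|Df_{X\res n}\|$. Every limit point of the empirical distributions of $T^t(z_n,X)$, $t<n$, is a joining, so these distributions converge to $\pi_M$.

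The function $\varphi_m(x,X)=\log^+\|Df_{X\res m}(x)\|$ is continuous. Cut the run into blocks of length $m$ and average over the $m$ possible offsets. This gives
\[
\log\|Df_{X\res n}(z_n)\|\le\frac1m\sum_{t<n}\varphi_m(T^t(z_n,X))+O(m).
\]
Therefore $\Lambda\le\frac1m\int\varphi_m\,d\pi_M$. As $m\to\infty$, the right side tends to $\max(\chi,0)=0$.

\medskip
\textit{(a) implies (b).}
Let $S$ be a selector of memory $k$, let $s=(\pi\otimes\lambda^k)(S)>0$, and let $\varphi$ be continuous on $A^j$. Define $\Phi(x,X)$ to be $\mathbf 1_S(x,X\res k)$ times the value of $\varphi$ on the first $j$ letters selected in the run on $X$ from $x$. If fewer than $j$ letters are selected, put $\Phi(x,X)=0$.

By Poincar\'e recurrence, $\pi_M$-almost every run that starts in $S$ returns to $S$ infinitely often. Almost every run also avoids the boundary of $S$. So $\Phi$ is continuous $\pi_M$-almost everywhere. Each decision to select is made before the letter is read. Hence, under $\pi_M$ and given a start in $S$, the selected letters are independent with law $\lambda$, and $\int\Phi\,d\pi_M=s\int\varphi\,d\lambda^j$.

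By (a), along a run on a normal sequence the averages of $\Phi$ converge to this integral, and the frequency of selections converges to $s$. Taking the quotient shows that the selected sequence is normal.

\medskip
\textit{(b) implies (a).}
Let $\nu$ be a joining, and let $b$ be a continuous function on $A$ with $\int b\,d\lambda=0$. For a selector $S$ of memory $k$, (b) and Lemma~\ref{lem:joining} give
\[
\int\mathbf 1_S(x_0,a_0,\ldots,a_{k-1})\,b(a_k)\,d\nu=0 .
\]
The identity also holds for the complement of $S$, so it holds for every Borel set with $\pi\otimes\lambda^k$-null boundary. These sets form an algebra that generates the Borel sets. Hence, for every $k$, the letter $a_k$ is independent of $(x_0,a_0,\ldots,a_{k-1})$ under $\nu$. It follows that $\nu=\nu_Q\otimes\lambda^\infty$, and so $\nu=\pi_M$. Lemma~\ref{lem:joining} now gives (a).
\end{proof}

Finite automata are a special case of the implications that do not use nondegeneracy. Replace each state by a separate interval, and let each letter map that interval to the midpoint of the next one. Then $L(w)=1$ for all $w$. For binary input Lemma~\ref{lem:upper} becomes $\D(\mu)\le1-\dimFS(X)$, which contains the upper bound on the divergence in~\cite{BGP}. For irreducible automata, (a) and (b) give the theorems of Schnorr--Stimm and Agafonov on normal inputs.

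\subsection{Necessity of the Hypotheses}

The following examples show that three features of Theorem~\ref{thm:main} cannot be changed: the nondegeneracy assumption, the use of $\Lambda$ rather than $\chi$, and the use of labeled paths in (a).

\paragraph{Example 1 (Nondegeneracy).}
We use the classical figure-eight attractor. Let $V(u,v)=v^2/2-u^2/2+u^4/4$, and let $F$ be the time-one map of the planar system
\[
\dot u=v,\qquad \dot v=u-u^3-vV .
\]
Since $\dot V=-v^2V$, the compact set $Q_0=\{|V|\le1/8\}$ is mapped into itself. Its only equilibrium is the saddle at the origin, so $F$ strictly decreases $|V|$ at points of $Q_0$ with $V\neq0$. On $\{V=0\}$ every orbit converges to the origin. Hence the point mass at the origin is the only $F$-invariant probability measure on $Q_0$.

Over the binary alphabet, let $f_a(p,z)=(F(p),(z+a)/2)$ on $Q=Q_0\times[0,1]$. In every joining $p$ is at the origin, and $z_n$ is determined up to $2^{-n}$ by the preceding $n$ letters. So there is only one joining. The automaton is therefore irreducible and satisfies (a), although the saddle gives $\Lambda\ge\chi>0$. Each state has two distinct successors and all derivatives are invertible. Only the condition on invariant fields in (N2) fails.

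\paragraph{Example 2 (The two exponents).}
Let $F$ be a M\"obius diffeomorphism of the circle $\R/\mathbb Z$ that preserves orientation and is not a rotation. Put $f_a(x)=F(x)+a$, with $a$ uniform on the circle. Then (N1) holds, $\pi$ is uniform, and $\chi=\int\log F'(x)\,dx<0$ by Jensen's inequality.

Choose $x_0,x_1,\ldots$ independently with density $F'$, and put $a_t=x_{t+1}-F(x_t)$. The point $F(x_t)$ is uniform and independent of all later states, so the letters $a_t$ are independent and uniform. Almost surely the input is normal, while the states have the nonuniform limiting density $F'$. Thus $\chi<0$ does not imply (a), and by Theorem~\ref{thm:main} we have $\Lambda>0$.

\paragraph{Example 3 (States and labeled paths).}
With the same $F$, let $f_{(a,b)}(x)=F(x+b)+a$, where $(a,b)$ is uniform on the two-dimensional torus. Merging consecutive rotations shows that $\chi$ and $\Lambda$ are the same as in Example~2. So (a) fails.

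The maps are projective actions of $2\times2$ matrices, and $\Lambda>0$ means that the random matrix product has two distinct Lyapunov exponents. Extend the input to negative times. By Oseledets' theorem (see~\cite{Viana}), every joining is a mixture of the two measures carried by the Oseledets directions. One direction depends only on past letters, and the relation $x_{t+1}=F(x_t+b_t)+a_t$ shows that it is uniform. The other depends only on present and future letters, and the relation $x_t=F^{-1}(x_{t+1}-a_t)-b_t$ shows that it is uniform too. Hence every joining has marginal $\pi$, and every normal sequence gives the correct state frequencies from every initial state.

\medskip
For nondegenerate automata, then, state frequencies are correct for all normal sequences and all initial states when $\Lambda\le0$, and fail for some when $\chi>0$. Examples~2 and~3 show that in the remaining range the two exponents do not always decide this weaker property.

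\end{document}
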